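# Convergence of an interior-point gradient method for totally nonnegative least squares problems, uniformly in rank and conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the interior-point gradient method of Merritt and Zhang, with its original scaling and line search, on totally nonnegative least squares problems in $n$ variables. We show that the iterates converge to a solution for a matrix of any rank. If the step fractions stay in a compact subinterval of $(0,1)$, then $C(1+\Lambda)\varepsilon^{-(2^n+18)}$ iterations suffice for relative error $\varepsilon$. Here $\Lambda$ is a logarithmic measure of the starting point, and $C$ depends only on $n$ and the subinterval. Examples with badly scaled starting points and suitably chosen step fractions show that the exponent in any such bound must grow at least linearly with $n$.

## 1 Introduction

We consider the problem

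$$\min_{x\ge 0}\; q(x)\equiv \tfrac12\|Ax-b\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Nothing is assumed about $m$, $n$ or the rank of $A$.

**Definition 1** (Ref. 1). *Problem (1) is a totally nonnegative least squares (TNNLS) problem when $b>0$, $A\ge0$, and each row and each column of $A$ has a nonzero entry.*

Put $H=A^TA$, $c=A^Tb>0$ and $g(x)=\nabla q(x)=Hx-c$. The solutions of (1) are characterized by

$$x\ge0,\qquad g(x)\ge 0,\qquad x\circ g(x)=0. \tag{2}$$

All solutions $x^*$ have the same image $Ax^*$, and the optimal value $q^*$ satisfies $q(0)-q^*=\frac12\|Ax^*\|^2>0$. We call $(q(x)-q^*)/\|Ax^*\|^2$ the *relative error* of $x$.

Merritt and Zhang (Ref. 1) proposed a scaled gradient method for TNNLS problems with a truncated exact line search. They proved convergence, without a rate, when $A$ has full column rank. They also observed numerically that ill-conditioning had little effect on the method. Zhang (Ref. 2) extended the convergence theory to other scalings.

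The closest results on rates are those of Tseng, Bomze and Schachinger (Ref. 3). For quadratic objectives and scalings by powers of $x$, they obtained sublinear rates and, for a range of powers, convergence of the iterates. Their constants come from polyhedral error bounds and so depend on the matrix.

Bounds free of conditioning are available for other methods. Replacing the line search by a unit step gives the multiplicative iteration of Refs. 4–5. Eggermont's entropy argument (Ref. 6) applies to it and yields an $O(1/k)$ bound (see Section 5). Diakonikolas, Li, Padmanabhan and Song (Ref. 7) give a randomized coordinate method with a faster guarantee. Neither analysis covers an exact line search, whose long steps can push a needed variable exponentially close to zero.

In this paper we leave the method of Ref. 1 unchanged. We remove the rank hypothesis by adapting the argument of Ref. 3. Our main contribution is an iteration bound that holds uniformly over all TNNLS problems with $n$ variables, provided the step fractions stay away from $0$ and $1$. We also show that its exponent cannot be made independent of $n$. We know of no earlier result of either kind for this method.

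Section 2 recalls the algorithm and states the two theorems. Section 3 proves the first, and Section 4 constructs the examples behind the second.

Throughout, $a_i$ is the $i$-th column of $A$, $\circ$ is the componentwise product, $e$ is the vector of ones, and norms are Euclidean. Iteration counts appear as superscripts on vectors.

## 2 The Interior-Point Gradient Algorithm

For $x>0$ define

$$d_i=\frac{x_i}{(Hx)_i},\qquad r_i=\frac{g_i}{(Hx)_i},\qquad p=-d\circ g=-x\circ r,\qquad \delta=\sum_i d_ig_i^2 .$$

We call $r_i$ the *rate* of the $i$-th variable.

**IPG Algorithm** (Ref. 1):

Take $x^0>0$ and $\tau\in(0,1)$.

**Do** for $k=0,1,2,\dots$

1. Evaluate $g^k,r^k,p^k,\delta_k$ at $x^k$. Stop if $g^k=0$.
2. Pick a step fraction $\tau_k\in[\tau,1)$ and let $\alpha_k=\min(\tau_k\hat\alpha_k,\alpha_k^*)$, where $\hat\alpha_k=\sup\{\alpha: x^k+\alpha p^k\ge0\}$ and $\alpha_k^*=\delta_k/\|Ap^k\|^2$.
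3. Let $x^{k+1}=x^k+\alpha_kp^k$.

**End**

The step is well defined for any rank, because $0<\delta_k=-(Ap^k)^T(Ax^k-b)$ forces $Ap^k\ne0$. If the algorithm stops, it has found a solution, and we continue the sequence as a constant.

We measure the starting point by

$$\Lambda=\max_i\left|\ln\frac{\|a_i\|\,x_i^0}{\|Ax^*\|}\right|.$$

The choice $x_i^0=\|a_i\|^{-1}\max_j(c_j/\|a_j\|)$ always gives $\Lambda\le\frac12\ln n$, as we verify in Section 3.

**Theorem 1.** *Let (1) be a TNNLS problem, with $A$ of any rank, and let $x^0>0$.*

*(a) The IPG iterates converge to a solution of (1). Moreover $\sum_k\|x^{k+1}-x^k\|<\infty$ and $q(x^k)-q^*=O(k^{-2})$, with a constant depending on the run.*

*(b) Suppose also that $\tau_k\le\bar\tau<1$ for all $k$. There is a constant $C=C(n,\tau,\bar\tau)$ such that, for every $\varepsilon\in(0,1)$, the relative error of $x^k$ is at most $\varepsilon$ whenever*

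$$k\ge C\,(1+\Lambda)\,\varepsilon^{-(2^n+18)}.$$

With the starting point above, the bound in (b) does not depend on $A$, $b$ or $m$ at all. Its exponent is large, and the next result shows that some growth with $n$ is unavoidable.

**Theorem 2.** *Let $0<\tau<\bar\tau<1$, $N\ge2$ and $n=3N+2$. There is a constant $C=C(n,\tau,\bar\tau)$ with the following property. For every sufficiently small $\varepsilon>0$ there exist a TNNLS problem of full column rank in $n$ variables, a point $x^0>0$, and step fractions $\tau_k\in[\tau,\bar\tau]$ for which the relative error exceeds $\varepsilon$ for all*

$$k\le \frac{1+\Lambda}{C}\left(\frac{1}{\sqrt\varepsilon\,\ln(1/\varepsilon)}\right)^{N-1}.$$

*In particular, for these $n$ the exponent in Theorem 1(b) cannot be replaced by any number below $(n-5)/6$.*

## 3 Proof of Convergence

We may multiply $a_i$ by a positive number and divide $x_i$ by it. We may also multiply $b$ and $x$ by a common positive number. Neither operation changes the rates, the steps, the relative error or $\Lambda$. In this section we therefore assume $\|a_i\|=1$ and $\|Ax^*\|=1$. Since $H$ has nonnegative entries, (2) gives, for $x\ge0$,

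$$\|x\|\le\|Ax\|,\quad x_i\le (Hx)_i\le\|Ax\|,\quad 0<c_i\le1,\quad \tfrac12\|A(x-x^*)\|^2\le q(x)-q^*. \tag{3}$$

Also $1=c^Tx^*\le\sqrt n\max_jc_j$, which proves the claim about $\Lambda$ in Section 2.

For each $B\subseteq\{1,\dots,n\}$, fix a minimizer $z^B$ of $q$ over the nonnegative vectors supported in $B$. Complementarity gives $\|Az^B\|^2=2(q(0)-q(z^B))\le1$.

The first lemma collects properties of one step. The bounds on $\alpha_k$ and on the decrease of $q$ are those of Ref. 1.

**Lemma 1.** *At every iteration, $\alpha_k\ge\tau$, $x^{k+1}\ge(1-\tau_k)x^k$, and*

$$q(x^k)-q(x^{k+1})\ge\tfrac12\alpha_k\delta_k\ge\tfrac12\|A(x^{k+1}-x^k)\|^2, \tag{4}$$

$$q(x^{k+1})-q(0)\le(1-\tau)\,(q(x^k)-q(0)). \tag{5}$$

*Proof.* We drop the index $k$. Multiplying $2u_iu_j\le u_i^2x_j/x_i+u_j^2x_i/x_j$ by $H_{ij}$ and summing gives

$$\|Au\|^2\le\sum_iu_i^2/d_i\qquad\text{for all }u\in\mathbb R^n. \tag{6}$$

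Taking $u=p$ shows $\alpha^*\ge1$. Since $r_i<1$ for all $i$, we have $\hat\alpha>1$, so $\alpha\ge\tau$. The bound on $x^{k+1}$ follows from $\alpha r_i\le\tau_k$.

The decrease of $q$ equals $\alpha\delta-\frac12\alpha^2\|Ap\|^2$, and $\alpha\|Ap\|^2\le\delta$. This proves (4).

Finally, $x+p=d\circ c$, so (6) gives $\|A(x+p)\|^2\le c^T(x+p)$ and hence $q(x+p)\le q(0)$. As $\tau\le\alpha\le\alpha^*$, convexity yields $q(x+\alpha p)\le q(x+\tau p)\le(1-\tau)q(x)+\tau q(0)$. $\square$

The next lemma places a point with small $\delta$ near one of $2^n$ points. The distance is measured after applying $A$, which is why no condition number enters.

**Lemma 2.** *Let $x>0$, $\|Ax\|\le3$, $\eta>0$ and $3\delta(x)\le\eta^3$. Put $B=\{i:|g_i(x)|\le\eta\}$. Then*

$$g(x)^Tx\le3n\eta,\qquad \|A(x-z^B)\|^2\le4n\eta,\qquad -n\eta\le q(x)-q(z^B)\le3n\eta .$$

*Proof.* By (3), $x_i\le3$, $|g_i|\le3$ and $x_ig_i^2\le3\delta\le\eta^3$. Hence $x_i\le\eta$ for $i\notin B$. Each term of $g(x)^Tx$ is therefore at most $3\eta$. With $z=z^B$, the same holds for each term of $g(x)^T(x-z)$.

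Next, $g(z)^Tz=0$, $g_i(z)\ge0$ on $B$, and $g_i(z)\ge-1$ for all $i$. Thus $g(z)^T(x-z)\ge-n\eta$. The remaining claims follow from

$$g(z)^T(x-z)+\tfrac12\|A(x-z)\|^2=q(x)-q(z)=g(x)^T(x-z)-\tfrac12\|A(x-z)\|^2.\qquad\square$$

**Lemma 3.** *Suppose $q(x^0)-q^*\le2$, $s\le t$, and $q(x^s)-q(x^t)\le\theta$ with $0<\theta\le1$. Then*

$$\|A(x^k-x^s)\|\le 6\cdot2^n\sqrt n\,(6\theta/\tau)^{1/6}\qquad(s\le k\le t).$$

*Proof.* By (3), all iterates satisfy $\|Ax^k\|\le3$. Put $\rho=2\sqrt n(6\theta/\tau)^{1/6}$. For $s\le k<t$, (4) gives $\delta_k\le2\theta/\tau$ and $\|A(x^{k+1}-x^k)\|\le\sqrt{2\theta}\le\rho$.

By Lemma 2, each such $Ax^k$ lies within $\rho$ of a center $Az^B$. The centers of consecutive iterates are at most $3\rho$ apart. After deleting loops, any two visited centers are joined by at most $2^n-1$ such links. Adding $2\rho$ for the two ends and $\rho$ for the last step gives the bound $3\cdot2^n\rho$. $\square$

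The bound in Lemma 3 does not depend on $t-s$. We use it to show that the algorithm cannot remain near one value $q(z^B)$ for too long.

**Lemma 4.** *Suppose $\tau_k\le\bar\tau<1$ and $q(x^0)-q^*\le2$. Let $z\ge0$ satisfy $\|Az\|\le1$, and let $\lambda\ge0$ be such that $x_i^0\ge\exp(-\lambda)$ whenever $z_i>0$. Then, for $\varepsilon\in(0,1)$,*

$$q(x^k)\le q(z)+\varepsilon\quad\text{for all}\quad k\ge C(n,\tau,\bar\tau)(1+\lambda)\,\varepsilon^{-(2^n+18)}.$$

*Proof.* Suppose $q(x^k)>q(z)+\varepsilon$ for $0\le k\le K$. Put $\eta=\varepsilon^6/C_0$. Here $C_0=C_0(n,\tau)$ is so large that $4n\eta\le\varepsilon/2$ and the bound of Lemma 3 with $\theta=4n\eta$ is at most $\varepsilon/(4n)$.

Call $k\le K$ *slow* if $3\delta_k\le\eta^3$, and label a slow index by the set $B$ of Lemma 2. By (4), at most $12/(\tau\eta^3)$ indices are not slow.

Let $s\le t$ be slow indices with the same label. Lemma 2 gives $q(x^s)-q(x^t)\le4n\eta$. By Lemma 3, every component of the gradient then stays within $\varepsilon/(4n)$ of its value at $x^s$ for $s\le k\le t$. By convexity and Lemma 2,

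$$\varepsilon<(g^s)^T(x^s-z)\le\varepsilon/2-(g^s)^Tz .$$

Since $0\le z\le e$, some $i$ with $z_i>0$ has $g_i^s<-\varepsilon/(2n)$. Hence $g_i^k\le-\varepsilon/(4n)$ for $s\le k\le t$, and each of these steps multiplies $x_i$ by at least $1+\tau\varepsilon/(12n)$.

On the other hand, $x_i^s\ge\exp(-\lambda)(1-\bar\tau)^s$ and $x_i^t\le3$. Therefore

$$t-s\le\frac{24n}{\tau\varepsilon}\Big(\ln3+\lambda+s\ln\frac1{1-\bar\tau}\Big).$$

It follows that $t+2+\lambda\le R\,(s+1+\lambda)$, where $R=C_1(n,\tau,\bar\tau)/\varepsilon\ge1$.

Now traverse the indices from $0$ to $K$. From an index that is not slow, advance by one. From a slow index, jump just past the last slow index with the same label. The first kind of move adds $1$ to $k+1+\lambda$. The second multiplies this quantity by at most $R$, and it occurs at most once per label. Thus

$$K\le R^{2^n}\big(1+\lambda+12/(\tau\eta^3)\big),$$

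and the lemma follows. $\square$

For the convergence of the iterates we use Hoffman's bound (Ref. 8). It states that the distance from a point to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the largest violation. The next lemma and its use follow the approach of Ref. 3.

**Lemma 5.** *Suppose the algorithm does not stop, and put $\Delta_k=q(x^k)-\lim_jq(x^j)$. Then $\Delta_k^{3/2}=O(\delta_k)$.*

*Proof.* By (3) and (4), $\|Ax^k\|\le M$ for some $M$, and $\delta_k\to0$. Put $\eta_k=(M\delta_k)^{1/3}$ and $B_k=\{i:|g_i^k|\le\eta_k\}$. For $i\notin B_k$ we have $x_i^k\le\eta_k$ and $x_i^k|g_i^k|\le\eta_k^2$.

Let $B$ occur infinitely often among the $B_k$, and put

$$Z_B=\{z\ge0:\ z_i=0\ (i\notin B),\ \ g_i(z)=0\ (i\in B)\}.$$

This set contains every limit point of the corresponding subsequence. All its points minimize $q$ over the same coordinate subspace, so $q=\lim_jq(x^j)$ on $Z_B$.

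When $B_k=B$, Hoffman's bound gives $z\in Z_B$ with $\|x^k-z\|=O(\eta_k)$. Hence $\Delta_k\le(g^k)^T(x^k-z)=O(\eta_k^2)$. There are finitely many sets $B$, so the result follows. $\square$

**Proof of Theorem 1:**

(a) We may assume that the algorithm does not stop, so $\Delta_k>0$. By (4) and Lemma 5, $\Delta_k-\Delta_{k+1}\ge\gamma\Delta_k^{3/2}$ for some $\gamma>0$. Then $\Delta_{k+1}^{-1/2}\ge\Delta_k^{-1/2}+\gamma/2$, so $\Delta_k=O(k^{-2})$.

Since $d_i\le1$ by (3), we have $\|p^k\|\le\sqrt{\delta_k}$. Therefore

$$\|x^{k+1}-x^k\|\le\frac{2(\Delta_k-\Delta_{k+1})}{\sqrt{\delta_k}}=O\!\left(\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{3/4}}\right)=O\big(\Delta_k^{1/4}-\Delta_{k+1}^{1/4}\big).$$

The steps are summable, so the iterates have a limit $\bar x\ge0$. From $\delta_k\to0$ we get $\bar x\circ g(\bar x)=0$. If some $g_i(\bar x)$ were negative, $x_i^k$ would eventually grow geometrically, which is impossible. So $\bar x$ satisfies (2).

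(b) We have $q(x^0)-q(0)\le n^2\exp(2\Lambda)$. By (5), $q(x^{k_0})-q^*\le2$ for $k_0=\lceil2(\Lambda+\ln n)/\tau\rceil$. Apply Lemma 4 from $x^{k_0}$, with $z=x^*$ and $\lambda=\Lambda+k_0\ln\frac1{1-\bar\tau}$. $\square$

## 4 Worst-Case Examples

We now prove Theorem 2, without the normalization of Section 3. Call $-\ln x_i$ the *depth* of a variable. A step adds $-\ln(1-\alpha r_i)$ to it.

In our examples the iterates wait near one face minimizer after another. Such motion is known for related gradient flows with small initial points (Ref. 9). We combine it with a zigzag of the exact line search, of the kind analyzed by Akaike (Ref. 10). During long steps, a rising variable gains only $\ln(1+\alpha|r_i|)$ instead of $\alpha|r_i|$, so other variables have time to sink very far. Each wait then prepares a much longer one.

Given $N,\tau,\bar\tau$, we choose parameters in the order $\varepsilon,\zeta,\eta,W,D$. The first three are sufficiently small and the last two sufficiently large, each given its predecessors. Constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $N,\tau,\bar\tau$. The notation $r\asymp t$ includes positivity. A variable is *deep* if its depth has a lower bound tending to infinity with $D$. Unless stated otherwise, $\tau_k=\tau$.

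**The problem.** Put

$$E=20N,\quad M=3(N+1)(2E+1)^2,\quad \beta_j=(20N)^jM,\quad T=10\beta_N,$$

and let $u_1=1$, $u_{j+1}=u_j+T-1-\beta_j$. For $0\le i\le N$ and $1\le j\le N$, put $\nu_{ij}=N+2-\max(i+1,j)$ and

$$\gamma_{ij}=\nu_{ij}/E+\varepsilon^{3/4}\quad(i\ne j),\qquad \gamma_{jj}=-2E-\nu_{jj}/E .$$

The variables are $h_1,\dots,h_N$, $y_1,\dots,y_N$ and $v_0,\dots,v_N$, and we use their names as indices. With $y_{N+1}=0$, define

$$\rho_l=y_l+(T-1)\sum_{j\le l}h_j+\sum_{i<l}v_i-T\qquad(1\le l\le N+1),$$

$$\sigma_i=Ev_i+\sum_j(T+\gamma_{ij})h_j-T\qquad(0\le i\le N),$$

$$2q_0=\Big(\sum_jh_j-1\Big)^2+\varepsilon\big(\|\rho\|^2+\|\sigma\|^2\big)+\|\varepsilon h-u\|^2+\varepsilon^2\big(\|y-e\|^2+\|v-e\|^2\big).$$

This is a TNNLS objective whose matrix ends with the block $\varepsilon I$. Consider the sets

$$P_j=\{h_j,y_1,\dots,y_{j-1}\},\qquad Q_j=P_j\cup\{v_j\},\qquad R_j=Q_j\cup\{y_j\},$$

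and let $x^S$ minimize $q_0$ over the vectors supported in $S$. The columns indexed by $P_j$ are mutually orthogonal.

Divide the stationarity equations for $y$ and $v$ by $\varepsilon$. They and the equation for $h_j$ then form an $O(\varepsilon)$ perturbation of a nonsingular system. Up to $O(\varepsilon)$, the nonzero components of $x^S$ are $h_j=1$, $y_l=T$ for $l<j$, and, when present, $v_j=2$ and $y_j=1$.

To the same accuracy, the following hold at $x^{P_j},x^{Q_j},x^{R_j}$ respectively:

- $\rho_l=0$ for $l<j$;
- $\rho_j=-1,\,-1,\,0$;
- $\rho_l=-1,\,1,\,1$ for $l>j$;
- $\sigma_i=\gamma_{ij}+Ev_i$, so that $|\sigma_i|\le 2E+1$.

The gradient components for $y_l$ and $v_i$ are $\varepsilon\rho_l+O(\varepsilon^2)$ and $\varepsilon(\sum_{l>i}\rho_l+E\sigma_i)+O(\varepsilon^2)$. For $h_i$ we subtract the vanishing component for $h_j$ and obtain

$$\frac{r_{h_i}}{\varepsilon}=(T-1)\Big(\sum_{l\ge i}\rho_l-\sum_{l\ge j}\rho_l\Big)-u_i+u_j+\vartheta,\qquad|\vartheta|<M .$$

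These formulas give the following rates, where $\approx$ allows an error $O(\varepsilon)$. All rates of the $h_i$ are $O(\varepsilon)$.

| variable | at $x^{P_j}$ | at $x^{Q_j}$ | at $x^{R_j}$ |
|---|---|---|---|
| $h_i,\ i<j$ | $\asymp\varepsilon$ | $\asymp\varepsilon$ | $\asymp\varepsilon$ |
| $h_{j+1}$ | in $(\beta_j\varepsilon/2,\,2\beta_j\varepsilon)$ | $O(\varepsilon)$ | in $(-2T\varepsilon,\,-T\varepsilon/2)$ |
| $h_i,\ i>j+1$ | $>20N\beta_j\varepsilon$ | $O(\varepsilon)$ | in $(-2NT\varepsilon,\,0)$ |
| $y_j$ | $\approx-1/(T-1)$ | $\approx-1/(T-1)$ | $0$ |
| $y_l,\ l>j$ | $\approx-1/(T-1)$ | $\approx1/(T+1)$ | $\approx1/(T+1)$ |
| $v_j$ | in $(-C,\,-2/T)$ | $0$ | $0$ |
| $v_i,\ i\ne j$ | $\asymp\varepsilon^{3/4}$ | in $(1/C,\,1/(9T))$ | in $(1/C,\,1/(9T))$ |

We add one more variable $w$, which controls the ratio test. Let

$$f^Tx=(1+K\sqrt\varepsilon)\sum_jh_j+W\sum_iv_i,$$

with a constant $K$ fixed below. Replace the block $\varepsilon I$, with right-hand side $b'$, by two copies of $(\varepsilon/\sqrt2)I$ with right-hand sides $\kappa e$ and $\sqrt2\,b'-\kappa e$. Give the new column the entries $\sqrt2f/\varepsilon$ in the first copy, and the entry $1$ in a new row with right-hand side $1-\kappa\sqrt2\,e^Tf/\varepsilon$.

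For small $\kappa>0$ this is a TNNLS problem of full column rank in $3N+2$ variables. Up to an additive constant, its objective is

$$q=q_0+w(f^Tx-1)+\tfrac12H_{ww}w^2\ \ge\ q_0-w .$$

On the set $\{q_0\le q_0(x^{P_1})+\varepsilon\}$ we have $|\sum_j h_j-1|\le K\sqrt\varepsilon/2$ for a suitable constant $K\ge4$. Hence $r_w\ge\sqrt\varepsilon$ there. In particular, the minimizer of $q_0$ with $w=0$ solves the enlarged problem, and $\|Ax^*\|^2=2(q(0)-q^*)=1+O(\varepsilon)$.

Our starting point will satisfy $q(x^0)+w^0\le q_0(x^{P_1})+\varepsilon$. By induction, the iterates stay in the set above, $w$ decreases, and

$$\tau\le\alpha_k\le\hat\alpha_k\le\varepsilon^{-1/2}\qquad\text{for all }k. \tag{7}$$

Near $x^{Q_j}$ and $x^{R_j}$ we have $r_w\ge2/3$, and so $\alpha_k\le3/2$.

**Waits and transitions.** Choose $\zeta\le\varepsilon$ so that, within distance $\zeta$ of each $x^S$:

- the table remains valid for the variables outside $S$;
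- the variables in $S$ are at least $1/2$ and have rates at most $\varepsilon$ in absolute value;
- if $S=P_j$, each positive product $g_ir_i$ with $i\notin S$ and $i\neq w$ is within a factor $2$ of its value at $x^S$.

Since $w\le w^0=\exp(-2D)$, the choice can be made independently of $W$. For an $h$-variable, (7) gives $\alpha|r|=O(\sqrt\varepsilon)$. Its change of depth in one step therefore obeys $\alpha$ times the bounds in the table.

Put $J(Q_j)=Q_j$, $J(R_j)=R_j$, $J(P_1)=P_1\cup\{v_0\}$, and $J(P_j)=P_j\cup\{h_{j-1},v_{j-1}\}$ for $j>1$. By the table, $x^S$ is the unique minimizer of $q_0$ over the nonnegative vectors supported in $J(S)$. Compactness and $q_0\le q+w$ give $\eta\in(0,\zeta/4)$, independent of $W$, such that

$$q(x)\le q(x^S)+\eta\quad\text{and}\quad x_i\le\eta\ \ (i\notin J(S)) \tag{8}$$

imply $\|x-x^S\|\le\zeta$. While (8) holds, we say that the run *waits at $S$*. Since $q$ decreases, a wait can end only when a variable outside $J(S)$ exceeds $\eta$.

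Let $S'$ follow $S$ in the order $P_1,Q_1,R_1,P_2,\dots$. Then $J(S')$ consists of $S$ and one new variable. Suppose that the wait at $S$ ends because this variable exceeds $\eta$, while all variables outside $J(S')$ are deep.

Apply Lemma 4, after normalization, with $z=x^{S'}$. It gives a number $k_*$, independent of $W$ and $D$, such that $q\le q(x^{S'})+\eta$ after $k_*$ more steps. During these steps the variable $h_j\in S$ stays above $(1-\bar\tau)^{k_*+1}/2$. Its column has a positive inner product with every column outside $J(S')$, so the rates of those variables are bounded below. By (7), their depths change by amounts bounded independently of $D$. Thus a wait at $S'$ begins after this *transition* of $k_*$ steps.

Fix $\eta_1\in(0,(1-\bar\tau)^{k_*+1}/2)$, independent of $W$ and $D$, such that setting $v_0=\eta_1$ in $x^{P_1}$ raises $q_0$ by less than $\eta/2$. We say that *stage $j$ begins with depth $D_j\ge D$* if:

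1. the run waits at $P_j$, $v_{j-1}\ge\eta_1$, and all variables outside $J(P_j)$ are deep;
2. $v_j$ has depth $D_j$, and $w,y_j,\dots,y_N$ have depth at least $2D_j$;
3. all $y$- and $v$-variables have depth at most $CD_j$, and all $h$-variables have depth at most $C\varepsilon D_j$.

**Lemma 6.** *Suppose stage $j$ begins with depth $D_j$, and put $n_j=\lfloor D_j/(2\ln(1/\varepsilon))\rfloor$. The wait at $P_j$ lasts at least $n_j$ steps. The step fractions can be chosen in $[\tau,\bar\tau]$ so that these steps have total length at least $n_j/(C\sqrt\varepsilon)$.*

*Proof.* The rising variables outside $P_j$ are $v_j,y_j,\dots,y_N$. By (7), a step multiplies each of them by at most $1/\varepsilon$. They and $w$ therefore remain below $\exp(-D_j/2)$ for $n_j$ steps. The other variables outside $P_j$ decrease, so the wait continues.

Let $I$ consist of the $h_i$ and $v_i$ with $i\ne j$. Their rates lie in $[\varepsilon/C,\,C\varepsilon^{3/4}]$. With $\bar x=x^{P_j}$, define

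$$z=\sum_{i\in I}x_i,\qquad \phi=\sum_{i\in I}g_i(\bar x)r_i(\bar x)\,x_i,\qquad \xi^2=\sum_{i\in P_j}H_{ii}(x_i-\bar x_i)^2,\qquad \mu=\phi/\xi^2\in(0,\infty].$$

During the $n_j$ steps, $z\ge\eta_12^{-n_j}\ge\exp(-D_j/8)$. For large $D$, the rising variables and $w$ thus contribute at most $z^2$ to each estimate below, even after multiplication by constants depending on $W$.

Write $O_*$ for bounds whose constants may depend on $\varepsilon,\zeta,\eta$, but not on $W$ or $D$. A superscript $+$ denotes the next iterate. The quantities $\phi$ and $z$ are comparable in this sense. Orthogonality of the columns in $P_j$ gives $p_i=\bar x_i-x_i+O_*(z)$ for $i\in P_j$. Consequently

$$\xi^+=|\alpha-1|\,\xi+O_*(z),\qquad \|Ap\|=\xi+O_*(z),\qquad \delta=\xi^2+\phi+O_*(z\xi+z^2), \tag{9}$$

and $\delta\ge\phi/2$. Moreover $\theta:=\phi^+/\phi$ satisfies

$$1-C\alpha\varepsilon^{3/4}\le\theta\le1-\alpha\varepsilon/C, \tag{10}$$

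and so does $z^+/z$. We now follow the run through three periods.

*First period.* While $W\sum_i v_i>3$, we have $r_w\ge2/3$ and hence $|\alpha-1|\le\max(1-\tau,1/2)$. Initially $z\ge\eta_1$, so (9) and (10) keep $\xi/z=O_*(1)$. Since $v_{j-1}\ge\eta_1$ initially, the number of these steps tends to infinity with $W$. It is bounded independently of $D$.

After $O_*(1)$ further steps we have $W\sum_i v_i\le\varepsilon$, and still $\xi=O_*(z)$. At this moment $z\to0$ and $\mu\to\infty$ as $W\to\infty$. From now on $z$ is as small as we wish, $w$ has the largest rate, and

$$\hat\alpha=\frac{1+O(\sqrt\varepsilon)}{K\sqrt\varepsilon}.$$

Put $L=\tau/(K\sqrt\varepsilon)$. Whenever $\mu\ge L^2$, (9) gives $\alpha^*>\hat\alpha$, so $\alpha=\tau_k\hat\alpha$. When $\mu$ ranges over a compact subset of $(0,\infty)$ and $\alpha-1$ is bounded away from zero, (9) gives

$$\alpha^*=1+\mu+O_*(\sqrt z),\qquad \mu^+=\frac{\theta\mu}{(\alpha-1)^2}\big(1+O_*(\sqrt z)\big). \tag{11}$$

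*Second period.* Fix $\tau<\tau'<\tau''<\bar\tau$, and put $F_1=(\tau'L/\tau)^2$ and $F_2=(\tau''L/\tau)^2$. The intervals $[LF_1^t,LF_2^t]$, $t=1,2,\dots$, cover a half-line $[M_0,\infty)$ with $M_0\ge L^2$.

Keep $\tau_k=\tau$ as long as $\mu\ge8M_0/\varepsilon$. If this condition ever fails, (7), (9) and (10) show that $\mu\ge M_0$ at the first failure. Write $\mu=LF^t$ there, with $F\in[F_1,F_2]$. By (10), (11) and continuity in $\tau_k$, we can choose the next $t$ fractions in $[\tau,\bar\tau]$ so that each step divides $\mu$ by exactly $F$. We then have $\mu=L$. Every step of this period has length at least $L/2$.

*Third period.* Return to $\tau_k=\tau$, and suppose $\mu\in[L/4,2L]$. Put $L'=\tau\hat\alpha-1\in[0.9L,1.1L]$. By (11),

$$\alpha-1=\min(\mu,L')+O_*(\sqrt z),\qquad \mu^+\asymp1/L .$$

The following step is therefore an exact line search step, of length $1+\mu^++O_*(\sqrt z)\le2$. Let $\theta$ and $\theta'$ be the factors (10) of these two steps. Applying (11) twice gives

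$$\mu^{++}=\omega\,\frac{\min(\mu,L')^2}{\mu},\qquad \omega=\frac{\theta'}{\theta}\big(1+O_*(\sqrt z)\big).$$

By (10), $1+\sqrt\varepsilon/C\le\theta'/\theta\le1+C\varepsilon^{1/4}$. So $1\le\omega\le1.1$ for large $W$. If $\mu\le L'$, then $\mu\le\mu^{++}\le1.21L$. If $\mu>L'$, then $0.4L\le\mu^{++}\le1.21L$. Thus $\mu$ returns to $[L/4,2L]$ every two steps, and every other step has length at least $L/5$.

The length of the first period is bounded independently of $D$, so the lemma follows for large $D$. $\square$

**Lemma 7.** *Suppose stage $j<N$ begins with depth $D_j$. With the step fractions of Lemma 6, stage $j+1$ begins with a depth*

$$D_{j+1}\ge\frac{D_j}{C\sqrt\varepsilon\,\ln(1/\varepsilon)},$$

*and at least $D_{j+1}/C$ steps lie between the two beginnings.*

*Proof.* At $P_j$, the variable $v_j$ grows geometrically and faster than $y_j,\dots,y_N$. It therefore ends the wait while these are still deep. All other variables outside $Q_j$ decrease geometrically for at least $n_j$ steps, so they are deep as well. Let $a$ be the total step length during this wait. By Lemma 6,

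$$a\ge \frac{D_j}{C\sqrt\varepsilon\,\ln(1/\varepsilon)}.$$

In particular, $D_j/a$ is as small as we wish.

A transition leads to $Q_j$. There $y_j$ rises from depth at most $CD_j$, so the wait takes $O(D_j)$ steps, each of length at most $3/2$. These steps change the depth of an $h$-variable by $O(\varepsilon D_j)$. Using the table and condition 3, throughout this wait and the next transition we have

$$\tfrac13\beta_j\varepsilon a\le\operatorname{depth}(h_{j+1})\le3\beta_j\varepsilon a,\qquad \operatorname{depth}(h_i)\ge19N\beta_j\varepsilon a\quad(i>j+1).$$

The remaining variables outside $R_j$ decrease during the wait. Hence $y_j$ ends it, and the run passes to $R_j$.

Let $a'$ be the total step length spent so far at $R_j$. While $h_{j+1}\le\eta$, we have $T\varepsilon a'/2\le3\beta_j\varepsilon a$. Each $h_i$ with $i>j+1$ has then lost at most $2NT\varepsilon a'\le12N\beta_j\varepsilon a$ of its depth, and so remains deep. Thus $h_{j+1}$ ends the wait, and its lower depth bound gives $a'\asymp a$ at that time. A transition leads to $P_{j+1}$. Condition 1 holds there, with $v_j\ge\eta_1$ by Lemma 1.

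Let $G\asymp a$ be the depth gained by $v_{j+1}$ during the wait at $R_j$. Its previous depth was positive and $O(D_j+\varepsilon^{3/4}a)$, so $G/2\le D_{j+1}\le2G$.

At $R_j$, the rates of $w$ and of $y_l$, $l>j$, are at least five times that of $v_{j+1}$. Since $1-5t\le(1-t)^5$ for $0\le t\le1$, these variables gain depth at least $5G$. This proves condition 2.

A step with $r_i>0$ adds at most $C\alpha r_i$ to the depth, because $\alpha r_i\le\bar\tau$. The three waits have total step length $O(a)$, so condition 3 holds with a larger constant. Finally, the wait at $R_j$ takes at least $2a'/3\ge D_{j+1}/C$ steps. $\square$

**Proof of Theorem 2:**

Take $h_1$ as in $x^{P_1}$ and $v_0=\eta_1$. Set the other $v_i$ equal to $\exp(-D)$, the other $h_i$ equal to $\exp(-\varepsilon D)$, and $w$ and all $y_l$ equal to $\exp(-2D)$. For large $D$, stage 1 begins with depth $D$, the requirement preceding (7) holds, and $1+\Lambda\le3D$.

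Apply Lemma 7 for $j=1,\dots,N-1$. Stage $N$ begins after at least

$$C^{-1}D\,\big(\sqrt\varepsilon\,\ln(1/\varepsilon)\big)^{1-N}$$

steps. At that point the gradient component for $y_N$ is $-\varepsilon(1+O(\varepsilon))$, and the corresponding diagonal entry of $H$ is $\varepsilon+\varepsilon^2$. Increasing $y_N$ alone would lower $q$ by at least $\varepsilon/3$.

Since $\|Ax^*\|^2=1+O(\varepsilon)$ and $q$ decreases, all iterates up to this point have relative error above $\varepsilon/4$. Replacing $\varepsilon$ by $4\varepsilon$ completes the proof. $\square$

## 5 Concluding Remarks

We have shown that the IPG algorithm converges on TNNLS problems of any rank. For fixed $n$ and step fractions bounded away from $0$ and $1$, its iteration count is polynomial in $1/\varepsilon$, uniformly in the data apart from the factor $1+\Lambda$. The degree must grow with $n$.

This growth is caused by the line search. To see this, use the normalization of Section 3, assume $q(x^0)\le q(0)$, and take unit steps. Following Ref. 6, put

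$$V(x)=\sum_ic_i\big(x_i^*\ln(x_i^*/x_i)-x_i^*+x_i\big)\ge0 .$$

The inequality $\ln t\ge1-1/t$ gives

$$V(x)-V(x+p)\ge g^T(x-x^*)-\delta\ge q(x)-q^*-2\big(q(x)-q(x+p)\big).$$

Since $V(x^0)\le\Lambda+1$, summation bounds the relative error by $(\Lambda+2)/(k+1)$. On the examples of Section 4, unit steps therefore need only $O((1+\Lambda)/\varepsilon)$ iterations.

We have not closed the gap between the exponents $(n-5)/6$ and $2^n+18$. Our examples also use a large $\Lambda$, and a few step fractions that differ from $\tau$. Whether comparable delays occur with a constant step fraction and a well-scaled starting point remains open.
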